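\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\def\XX{\mathbb{X}}
\def\YY{\mathbb{Y}}
\def\VV{\mathbb{V}}
\def\Sy{\mathbb{S}}
\def\R{\mathbb{R}}
\def\K{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\one{\mathbf{1}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

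\title{\bf A constant-rank characterization of Lipschitz stability for nuclear norm minimization and linear symmetric cone programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
We characterize when the primal solution of a linear program over a symmetric cone, such as a semidefinite program, is locally a single-valued Lipschitz function of the data. The right-hand side varies freely, and the other data are fixed or vary in a prescribed affine family. We assume only a surjective constraint operator and Slater's condition, so the dual solution need not be unique or strictly complementary. Stability holds if and only if every dual solution is nondegenerate and the constraint operator has locally constant rank on certain staircase subspaces. When all data vary, the second condition becomes a full-rank test at the reference problem. For surjective measurement operators, this yields a characterization of Lipschitz stability of equality-constrained nuclear norm and $\ell_1/\ell_2$ minimization.}

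\section{Introduction}

Let $\Phi:\XX\to\YY$ be a surjective linear operator between Euclidean spaces. A structured signal $x_0$ is commonly reconstructed from data $b$ close to $b_0=\Phi x_0$ by solving
\begin{equation}\label{p:P}
P(b):\qquad \min_{x\in\XX}\quad R(x)\quad\mbox{subject to}\quad \Phi x=b,
\end{equation}
where $R$ is, for instance, the $\ell_1$ norm, the $\ell_1/\ell_2$ norm or the nuclear norm. Write $S(b)$ for the solution set. Nghia, Pham, Vo and Vu \cite{NPVV26} proved that $S$ is isolated calm at $b_0$ for $x_0\in S(b_0)$ exactly when
\[
\Ker\Phi\cap T_{\partial R^*(\Img\Phi^*)}(x_0)=\{0\},
\]
a condition introduced in \cite{NPV25} to describe stable recovery. They also gave an $\ell_1/\ell_2$ problem whose solution is unique for all $b$ near $b_0$ but moves at the rate $\|b-b_0\|^{2/3}$.

That example raises the question studied here: what must be added to local uniqueness to make the solution a Lipschitz function of the data? We call a solution mapping {\em Lipschitz stable} at a parameter if it is single-valued and Lipschitz continuous on a neighborhood of that parameter. Isolated calmness compares nearby solutions only with $x_0$, whereas this property compares them with each other.

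The answer is known for the Tikhonov problem
\begin{equation}\label{p:T}
S_\mu(b):=\mathop{\rm argmin}_{x\in\XX}\ \tfrac12\|\Phi x-b\|^2+\mu R(x),\qquad \mu>0 .
\end{equation}
For the three norms above, Lipschitz stability of $S_\mu$ amounts to $\Ker\Phi\cap\spn\partial R^*(v)=\{0\}$, where $v$ is the unique dual vector \cite{BBH23,N25,CHNS24}; see also \cite{SHN26}. In the example of \cite{NPVV26} this condition holds, so it cannot be the answer for \eqref{p:P}.

These instances of \eqref{p:P} are semidefinite programs. Chan and Sun \cite{CS08} showed that the primal-dual optimality system of a semidefinite program is strongly regular if and only if both primal and dual nondegeneracy hold; see \cite{KTX11} for symmetric cones and \cite{CCSZ24} for the Aubin property. Primal nondegeneracy forces the dual solution to be unique. In \eqref{p:P} it fails whenever the number of measurements exceeds the number of degrees of freedom of $x_0$, which is the usual situation in exact recovery.

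Without primal nondegeneracy, general criteria are available in terms of generalized derivatives or limits of sequences \cite{LPR00,KK05}. For smooth nonlinear programs, Lipschitz continuity can fail under the Mangasarian--Fromovitz and strong second-order conditions \cite{R82}. It is restored by adding Janin's constant rank condition \cite{J84,L95,RD95}. A conic constant rank condition based on faces was introduced in \cite{AHMRS23} to derive optimality conditions. We are not aware of an earlier rank condition that is both necessary and sufficient for Lipschitz stability of the primal solution of a semidefinite program.

\medskip
\noindent{\bf Our contributions.}
\begin{itemize}
\item We consider linear programs over a symmetric cone with a surjective constraint operator and a Slater point. The right-hand side varies freely, and the other data vary in an arbitrary affine family. Theorem~\ref{thm:main} shows that the primal solution mapping is Lipschitz stable if and only if every dual solution is nondegenerate and the operator has locally constant rank on {\em staircase subspaces} attached to dual feasible points.

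\item When all data vary, the rank condition says that the operator is injective or surjective on each staircase subspace of the reference problem (Corollary~\ref{cor:point}). Primal nondegeneracy is the special case of surjectivity on the smallest one. Example~\ref{ex:sdp} shows that testing only sums of tangent spaces and spans of faces is not enough.

\item Let $\Phi$ be surjective and let $R$ be a sum of nuclear norms of disjoint blocks, which covers the three norms above. We characterize Lipschitz stability of \eqref{p:P} with respect to $b$ (Theorem~\ref{thm:nuc}) and with respect to $(b,\Phi)$ (Theorem~\ref{thm:Phi}). The first property is equivalent to Lipschitz stability of \eqref{p:T} uniformly as $\mu\downarrow0$. For almost every $\Phi$ the two properties coincide.
\end{itemize}

The proofs borrow the idea of separating weights by orders of magnitude from the theory of scaled projections and layered least squares \cite{S89,VY96}. The added difficulty here is that the subspaces move together with the weights. Staircase patterns also occur in generalized Jacobians of the projection onto the semidefinite cone \cite{MS06}.

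\medskip
\noindent{\bf Outline of the paper.} Section~\ref{sec:pre} lists the tools we use. Section~\ref{sec:main} proves the characterization for symmetric cone programs, and Section~\ref{sec:inv} applies it to regularized inverse problems.

\section{Preliminaries}\label{sec:pre}

The {\em tangent cone} $T_C(x)$ to a set $C$ at $x\in C$ consists of the limits of $(x_\nu-x)/t_\nu$ with $x_\nu\in C$ and $t_\nu\downarrow0$. An operator has {\em full rank on a subspace} if its restriction to that subspace is injective or surjective.

Let $(\VV,\circ)$ be a Euclidean Jordan algebra of rank $n$, with unit $\one$, trace inner product and self-dual cone of squares $\K$. A {\em frame} is an ordered tuple $e=(e_1,\dots,e_n)$ of orthogonal primitive idempotents with sum $\one$. We put $p_k(e):=e_1+\dots+e_k$. The reader may think of the symmetric matrices $\VV=\Sy^n$ with $x\circ z=(xz+zx)/2$. Then $\K=\Sy^n_+$, a frame has the form $e_i=f_if_i^T$ for an orthonormal basis $(f_i)$, and the space $\VV_{ij}(e)$ below is spanned by $f_if_j^T+f_jf_i^T$. The following facts are standard \cite{FK94,GST04}.

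\begin{itemize}
\item[(J1)] Every element can be written as $\sum_i\lambda_ie_i$ in some frame, and its projection onto $\K$ is $\sum_i\max\{\lambda_i,0\}e_i$. The set of frames is compact. On the open set of elements with $n$ distinct eigenvalues, the decreasingly ordered eigenvalues and their frame depend smoothly on the element.

\item[(J2)] Each frame gives an orthogonal {\em Peirce decomposition} $\VV=\bigoplus_{i\le j}\VV_{ij}(e)$, and the projector onto $\VV_{ij}(e)$ is a polynomial in $(e_i,e_j)$. Write $u_{ij}$, $i\le j$, for the components of $u$. If $x=\sum_i\lambda_ie_i$, then $(x\circ u)_{ij}=\frac12(\lambda_i+\lambda_j)u_{ij}$.

\item[(J3)] For $p=\sum_{i\in I}e_i$, the space $\VV(p):=\bigoplus_{i,j\in I,\,i\le j}\VV_{ij}(e)$ depends only on $p$. Its elements can be diagonalized by changing only the $e_i$ with $i\in I$, and its orthogonal projector $\Pi_p$ maps $\K$ into $\K$. The face $\K\cap\VV(p)$ spans $\VV(p)$ and has $p$ in its relative interior. It equals $\K\cap z^\perp$ whenever $z=\sum_{j\notin I}\sigma_je_j$ with all $\sigma_j>0$.

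\item[(J4)] If $x,z\in\K$ and $\la x,z\ra=0$, then $x\circ z=0$ and $x,z$ are diagonal in a common frame.

\item[(J5)] For small $a\in\VV$, the operator $G_au:=u+2a\circ u+2a\circ(a\circ u)-(a\circ a)\circ u$ is self-adjoint and invertible, and $G_a\K=\K$. In $\Sy^n$ it is $G_au=(I+a)u(I+a)$.
\end{itemize}

We also use three general facts.
\begin{itemize}
\item[(F1)] Let linear operators $M_\nu$ converge to $M$. Then ${\rm rank}\,M_\nu={\rm rank}\,M$ for large $\nu$ if and only if the positive singular values of $M_\nu$ stay bounded away from zero.

\item[(F2)] Let $F(u,q)$ be a $C^1$ mapping with $F(\bar u,\bar q)=0$ and $\nabla_uF(\bar u,\bar q)$ surjective. Then $\dist(u,\{u'\,|\,F(u',q)=0\})\le C\|F(u,q)\|$ for some $C$ and all $(u,q)$ near $(\bar u,\bar q)$ \cite[Theorem~2.87]{BS00}.

\item[(F3)] A semialgebraic set-valued mapping on $[0,1]$ with nonempty values has a semialgebraic selection, and this selection is differentiable outside a finite set \cite{BCR98}.
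\end{itemize}

\section{Lipschitz stability of symmetric cone programs}\label{sec:main}

For $b\in\YY$ and $\omega=(A,c)$, where $A:\VV\to\YY$ is linear and $c\in\VV$, consider
\begin{equation}\label{p:C}
\min_{x\in\VV}\quad\la c,x\ra\quad\mbox{subject to}\quad Ax=b,\quad x\in\K,
\end{equation}
with solution set $\cS(b,\omega)$. Define
\[
D(\omega):=\K\cap(c+\Img A^*),\qquad
\Sigma(\omega):=\{x\in\K\,|\,\la x,z\ra=0\mbox{ for some }z\in D(\omega)\}.
\]
We call $(x,z)$ a {\em solution pair} if $x$ is feasible, $z\in D(\omega)$ and $\la x,z\ra=0$. In that case $x$ is optimal and $z$ is orthogonal to every optimal solution. In particular, $x\in\cS(Ax,\omega)$ for each $x\in\Sigma(\omega)$.

Fix $\omega_0=(A_0,c_0)$, $b_0$ and $x_0\in\cS(b_0,\omega_0)$. Let $r$ be the rank of $x_0$, and let $\bar p$ be the sum of the $r$ idempotents belonging to its positive eigenvalues. Let $\Omega$ be any affine set of pairs $\omega$ that contains $\omega_0$; the choice $\Omega=\{\omega_0\}$ means that only $b$ varies. We regard $\cS$ as a mapping on $\YY\times\Omega$ and assume throughout this section that
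\begin{equation}\label{as:slater}
A_0\mbox{ is surjective}\quad\mbox{and}\quad b_0\in A_0({\rm int}\,\K).
\end{equation}
This is necessary for \eqref{p:C} to be feasible for all $b$ near $b_0$. It ensures that the dual solution set $\Lambda(x_0):=D(\omega_0)\cap x_0^\perp$ is nonempty.

As in \cite{AHO97}, a point $z\in D(\omega)$ is {\em nondegenerate} if $A$ is injective on $\spn(\K\cap z^\perp)$. By (J2) and (J3), this means that $w\mapsto(Aw,z\circ w)$ is injective on $\VV$, which is an open condition on $(A,z)$. Our first condition is
\begin{itemize}
\item[{\bf(ND)}] every $z\in\Lambda(x_0)$ is nondegenerate.
\end{itemize}
The second one needs some terminology.

\begin{Definition}[Staircase subspaces]\label{def:stair}
Let $r\le k\le n$. A frame $e$ is {\em $k$-certified for $\omega$} if $p_k(e)\in\Sigma(\omega)$. A {\em base frame of order $k$} is a frame $\bar e$ that is $k$-certified for $\omega_0$ and satisfies $p_r(\bar e)=\bar p$. A {\em staircase of order $k$} is a list of integers
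\[
\gamma=(\ell;\gamma_{\ell+1},\dots,\gamma_k),\qquad r\le\ell\le k,\qquad k\ge\gamma_{\ell+1}\ge\dots\ge\gamma_k\ge0.
\]
With the convention $\gamma_i=0$ for $i>k$, its {\em staircase subspace} in the frame $e$ is
\[
\VV_\gamma(e):=\bigoplus_{i\le\ell,\ i\le j\le n}\VV_{ij}(e)\ \oplus\bigoplus_{\ell<i\le j\le\gamma_i}\VV_{ij}(e).
\]
\end{Definition}

For example, in $\Sy^6$ the staircase $(1;5,3,0,0)$ gives the matrices with pattern
\[
\left(\begin{smallmatrix}
*&*&*&*&*&*\\ *&*&*&*&*&0\\ *&*&*&0&0&0\\ *&*&0&0&0&0\\ *&*&0&0&0&0\\ *&0&0&0&0&0
\end{smallmatrix}\right)
\]
in the basis $(f_i)$. The first summand of $\VV_\gamma(e)$ is $\VV(\one-p_\ell(e))^\perp$, so $\VV_\gamma(e)$ depends only on $p_\ell(e)$ and $e_{\ell+1},\dots,e_k$. Its orthogonal projector $P_\gamma(e)$ is Lipschitz in $e$. Our second condition is
\begin{itemize}
\item[{\bf(CR)}] for every $k$, every staircase $\gamma$ of order $k$ and every base frame $\bar e$ of order $k$,
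\[
\dim A\VV_\gamma(e)=\dim A_0\VV_\gamma(\bar e)
\]
for all $(\omega,e)$ near $(\omega_0,\bar e)$ such that $\omega\in\Omega$ and $e$ is $k$-certified for $\omega$.
\end{itemize}

We begin by showing that dual feasibility can be restored by a small automorphism of the cone.

\begin{Lemma}[Restoration of dual feasibility]\label{lem:restore}
Let $\hat\omega=(\hat A,\hat c)$ with $\hat A$ surjective, and let $\hat z\in D(\hat\omega)$ be nondegenerate. There is $C>0$ such that the following hold for all $(\omega,z)$ near $(\hat\omega,\hat z)$.
\begin{itemize}
\item[{\bf(i)}] If $z\in\K$, then $Gz\in D(\omega)$ for some $G=G_a$ as in {\rm(J5)} with $\|G-I\|\le C\dist(z,c+\Img A^*)$.
\item[{\bf(ii)}] If $z=\sum_j\sigma_je_j\in D(\omega)$, where $\sigma_1\le\dots\le\sigma_n$ and $\sigma_k$ is sufficiently small, then some frame $e'$ with $\|e'-e\|\le C\sigma_k$ is $k$-certified for $\omega$.
\end{itemize}
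\end{Lemma}

\begin{proof}
(i) Write $\hat z=\hat c-\hat A^*\hat y$ and put $F(a,y;\omega,z):=G_az+A^*y-c$. At $(0,\hat y;\hat\omega,\hat z)$, the derivative of $F$ in $(a,y)$ is $(a,y)\mapsto2\hat z\circ a+\hat A^*y$. It is surjective because its adjoint is injective by nondegeneracy. The minimizer $y$ of $\|z+A^*y-c\|$ is close to $\hat y$, and (F2) applied at $(0,y)$ proves (i).

(ii) Apply (i) to $z':=\sum_{j>k}\sigma_je_j$. This gives $G=I+O(\sigma_k)$ with $Gz'\in D(\omega)$. Set
\[
u_+:=\sum_{i\le k}(k+1-i)e_i,\qquad u_-:=\sum_{j>k}(j-k)e_j,\qquad u:=G^{-1}u_+-Gu_-.
\]
The element $u_+-u_-$ has distinct nonzero eigenvalues. By (J1), $u$ has exactly $k$ positive eigenvalues, and its ordered frame is $e'=e+O(\sigma_k)$. The elements $G^{-1}u_+$ and $Gu_-$ lie in $\K$ and are orthogonal. Thus $G^{-1}u_+$ is the projection of $u$ onto $\K$, hence a positive combination of $e_1',\dots,e_k'$. Since $\la G^{-1}u_+,Gz'\ra=0$, we get $\la p_k(e'),Gz'\ra=0$.
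\end{proof}

\begin{Proposition}[Local single-valuedness]\label{prop:single}
The mapping $\cS$ is single-valued near $(b_0,\omega_0)$ if and only if {\rm(ND)} holds. In that case there is a neighborhood of $(b_0,\omega_0)$ on which $A$ is surjective, $\cS$ is continuous, solution pairs $(x,z)$ exist and are uniformly bounded, and every such $z$ is nondegenerate.
\end{Proposition}

\begin{proof}
Suppose that $z\in\Lambda(x_0)$ is degenerate, and take $p$ in the relative interior of $\K\cap z^\perp$. For each $\ve>0$, the point $x_0+\ve p$ also lies in this relative interior. It can therefore be moved inside the face along a nonzero vector of $\Ker A_0$. Hence $\cS(b_0+\ve A_0p,\omega_0)$ is not a singleton.

Now assume (ND). Lemma~\ref{lem:restore}(i), applied to $z+\ve\one$ with $z\in\Lambda(x_0)$, shows that $D(\omega_0)$ meets ${\rm int}\,\K$. Together with \eqref{as:slater}, this gives every nearby problem primal and dual feasible points $x',z'$ in a fixed compact subset of ${\rm int}\,\K$. Solution pairs $(x,z)$ then exist by conic duality. They are uniformly bounded, because $\la x-x',z-z'\ra=0$ reads
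\[
\la x,z'\ra+\la x',z\ra=\la x',z'\ra.
\]
As $(b,\omega)\to(b_0,\omega_0)$, all cluster points of $z$ lie in $\Lambda(x_0)$. Hence $z$ is nondegenerate for nearby data. The difference $w$ of two optimal solutions satisfies $Aw=0$ and $z\circ w=0$, so $w=0$. Continuity follows from boundedness, since limits of solution pairs are solution pairs.
\end{proof}

The next lemma produces tangent vectors to $\Sigma(\omega)$ from the linearized complementarity equation.

\begin{Lemma}[Tangent directions]\label{lem:tangent}
Let $A$ be surjective. Let $x=\sum_{i\le s}\lambda_ie_i$ and $z=\sum_{j>s}\sigma_je_j$ have positive coefficients, and suppose that $z\in D(\omega)$ is nondegenerate. If $z\circ d+x\circ\zeta=0$ for some $\zeta\in\Img A^*$, then $d\in T_{\Sigma(\omega)}(x)$.
\end{Lemma}

\begin{proof}
By (J2), the equation says that
\begin{equation}\label{eq:blocks}
\zeta_{ij}=0\quad(j\le s),\qquad \sigma_jd_{ij}=-\lambda_i\zeta_{ij}\quad(i\le s<j),\qquad d_{ij}=0\quad(i>s).
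\end{equation}
Put $\sigma_i:=0$ for $i\le s$, and define
\[
a:=\sum_{i\le j,\ j>s}\frac{\zeta_{ij}}{\sigma_i+\sigma_j},\qquad d':=\sum_{i\le j\le s}d_{ij}.
\]
Then $2a\circ z=\zeta$ and $d=d'-2a\circ x$. As $G_{ta}z=z+t\zeta+O(t^2)$, Lemma~\ref{lem:restore}(i) provides $H_t=I+O(t^2)$ as in (J5) with $H_tG_{ta}z\in D(\omega)$. For small $t$ we have $x+td'\in\K\cap z^\perp$. Therefore
\[
H_t^{-1}G_{ta}^{-1}(x+td')=x+td+O(t^2)
\]
lies in $\K$ and is orthogonal to $H_tG_{ta}z$. It thus belongs to $\Sigma(\omega)$.
\end{proof}

The main step is the following estimate. It is uniform over all relative sizes of the small primal and dual eigenvalues.

\begin{Lemma}[Uniform estimate for the linearized system]\label{lem:key}
Assume {\rm(ND)} and {\rm(CR)}. There is $\kappa>0$ such that, for every $(b,\omega)\in\YY\times\Omega$ near $(b_0,\omega_0)$ and every corresponding solution pair $(x,z)$, the relations
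\begin{equation}\label{eq:lin}
z\circ d+x\circ\zeta=0,\qquad \zeta\perp\K\cap z^\perp
\end{equation}
imply $\|d\|\le\kappa\big(\|Ad\|+\dist(\zeta,\Img A^*)\big)$.
\end{Lemma}

\begin{proof}
Otherwise there is a sequence of such tuples $(b,\omega,x,z,d,\zeta)$ with
\[
(b,\omega)\to(b_0,\omega_0),\qquad\|d\|=1,\qquad Ad\to0,\qquad\dist(\zeta,\Img A^*)\to0.
\]
We suppress the sequence index. Limits and $O(\cdot)$ refer to this sequence, and we pass to subsequences freely. By (J4),
\[
x=\sum_i\lambda_ie_i,\quad z=\sum_i\sigma_ie_i,\quad\lambda_1\ge\dots\ge\lambda_n\ge0,\quad0\le\sigma_1\le\dots\le\sigma_n,\quad\lambda_i\sigma_i=0.
\]
By Proposition~\ref{prop:single} we may assume that $x\to x_0$, $z\to\bar z\in\Lambda(x_0)$, $e\to\bar e$ and $d\to w$, where $w\in\Ker A_0$ is a unit vector. Note that $p_r(\bar e)=\bar p$. We may also assume that the number $s\ge r$ of vanishing $\sigma_i$ is constant. Peirce components of $w$ are taken in the frame $\bar e$, and all others in the frame $e$. By (J2) and (J3), \eqref{eq:lin} implies \eqref{eq:blocks}.

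\medskip
{\em Step 1: a staircase subspace containing $w$.} Let $E:=\{(i,j)\,|\,i\le s<j,\ w_{ij}\ne0\}$. Condition (ND) gives $\bar z\circ w\neq0$, so $w_{ij}\ne0$ for some $i\le j$ with $\lim\sigma_j>0$. This pair lies in $E$ by \eqref{eq:blocks}. Hence $1\le s<n$, and
\[
\theta:=\min_{(i,j)\in E}\lambda_i/\sigma_j
\]
is bounded. By \eqref{eq:blocks}, $\theta$ is eventually positive. We may assume that the minimum is attained at a fixed pair $(i_*,j_*)$ and that the limits
\[
\rho_{ij}:=\lim\frac{\lambda_i}{\theta\sigma_j}\in[0,\infty]\qquad(1\le i\le n,\ s<j\le n)
\]
exist. They are nonincreasing in $i$ and in $j$. Moreover, $\rho_{ij}\ge1$ on $E$ and $\rho_{i_*j_*}=1$. Define
\[
k_i:=\max\big(\{s\}\cup\{j>s\,|\,\rho_{ij}>0\}\big),\qquad\xi_i:=\lambda_i/\theta.
\]
Both are nonincreasing in $i$. We have $k_i=n$ for $i\le r$, while $k_i=s$ and $\xi_i=0$ for $i>s$. So the number $\ell$ of indices with $k_i=n$ satisfies $r\le\ell\le s$. By construction,
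\begin{equation}\label{eq:w0}
w_{ij}=0\quad\mbox{whenever } i\le j\mbox{ and }j>k_i.
\end{equation}
For $i>\ell$ we have $\rho_{in}=0$, and either $\sigma_{k_i}=0$ or $\rho_{ik_i}>0$. Hence
\begin{equation}\label{eq:xi}
\xi_i\to0\quad\mbox{and}\quad\sigma_{k_i}=O(\xi_i)\qquad(i>\ell).
\end{equation}

\medskip
{\em Step 2: a test vector.} We construct $u\in\Ker A$ such that
\begin{equation}\label{eq:test}
u\to w,\qquad u_{ij}=0\quad(i>s),\qquad\|u_{ij}\|=O(\xi_i)\quad(\ell<i\le s,\ j>k_i).
\end{equation}
For $i=\ell+1,\dots,s+1$, consider the staircase
\[
\gamma^i:=(i-1;\,k_i,k_{i+1},\dots,k_{k_i})
\]
of order $k_i$; for $i=s+1$ the list after the semicolon is empty. In a fixed frame, the corresponding subspaces increase with $i$. By \eqref{eq:xi}, $\bar z$ is orthogonal to $p_{k_i}(\bar e)$, so $\bar e$ is a base frame of order $k_i$. By Lemma~\ref{lem:restore}(ii) and \eqref{eq:xi}, there are frames $e^i$, $k_i$-certified for $\omega$, with
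\begin{equation}\label{eq:ei}
\|e^i-e\|=O(\xi_i),\qquad e^{s+1}=e.
\end{equation}
Let $N_i:=\Ker A\cap\VV_{\gamma^i}(e^i)$. This is the kernel of $h\mapsto(Ah,\,h-P_{\gamma^i}(e^i)h)$. By (CR), that operator eventually has the same rank as its limit. Thus (F1) gives a constant $C$ with
\begin{equation}\label{eq:hoff}
\dist(h,N_i)\le C\big(\|Ah\|+\dist(h,\VV_{\gamma^i}(e^i))\big)\qquad\mbox{for all }h\in\VV.
\end{equation}

Set $u^\ell:=w$, and let $u^i$ be the orthogonal projection of $u^{i-1}$ onto $N_i$. By \eqref{eq:w0}, $w\in\Ker A_0\cap\VV_{\gamma^{\ell+1}}(\bar e)$, so \eqref{eq:hoff} yields $u^{\ell+1}\to w$. For $\ell<i\le s$ we have $Au^i=0$ and $u^i\in\VV_{\gamma^{i+1}}(e^i)$. Hence \eqref{eq:ei} and \eqref{eq:hoff} give
\[
\|u^{i+1}-u^i\|=O(\|e^{i+1}-e^i\|)=O(\xi_i).
\]
Take $u:=u^{s+1}\in N_{s+1}$. The first two properties in \eqref{eq:test} follow at once. Since $\xi_i$ is nonincreasing in $i$, we also have $\|u-u^i\|=O(\xi_i)$ for $\ell<i\le s$. For $j>k_i$, the vector $u^i$ is orthogonal to $\VV_{ij}(e^i)$. Together with \eqref{eq:ei}, this proves the third property.

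\medskip
{\em Step 3: the contradiction.} Since $u\in\Ker A$ and $\theta$ is bounded, $\theta\la\zeta,u\ra\to0$. By \eqref{eq:blocks} and \eqref{eq:test},
\[
\theta\la\zeta,u\ra=\sum_{i\le s<j}\theta\la\zeta_{ij},u_{ij}\ra.
\]
A term with $j>k_i$ is $O(\lambda_i\|\zeta_{ij}\|)=O(\sigma_j\|d_{ij}\|)$, which tends to zero by \eqref{eq:w0}. For $j\le k_i$ we have $\rho_{ij}>0$, and the term equals $-(\theta\sigma_j/\lambda_i)\la d_{ij},u_{ij}\ra$. With $1/\infty=0$, passing to the limit gives
\[
0=\sum_{i\le s<j\le k_i}\frac{\|w_{ij}\|^2}{\rho_{ij}}\ge\|w_{i_*j_*}\|^2>0,
\]
which is absurd.
\end{proof}

We can now prove the main result.

\begin{Theorem}[Characterization of Lipschitz stability]\label{thm:main}
Let $x_0\in\cS(b_0,\omega_0)$, let \eqref{as:slater} hold, and let $\Omega$ be an affine set containing $\omega_0$. Then $\cS:\YY\times\Omega\rightrightarrows\VV$ is Lipschitz stable at $(b_0,\omega_0)$ if and only if {\rm(ND)} and {\rm(CR)} hold.
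\end{Theorem}

\begin{proof}
{\em Sufficiency.} Take a convex neighborhood of $(b_0,\omega_0)$ on which Proposition~\ref{prop:single} and Lemma~\ref{lem:key} apply. Let $(b_t,A_t,c_t)$, $t\in[0,1]$, be a segment in it. By (F3), there are solution pairs $(x_t,z_t)$ with $z_t=c_t-A_t^*y_t$ such that $(x_t,y_t)$ is differentiable outside a finite set.

At a point of differentiability in $(0,1)$, the pair $(d,\zeta)=(\dot x_t,\dot z_t)$ satisfies \eqref{eq:lin}. The first relation is the derivative of $x_t\circ z_t=0$. The second holds because, for $h\in\K\cap z_t^\perp$, the function $\tau\mapsto\la z_\tau,h\ra$ is minimal at $\tau=t$. Furthermore,
\[
A_t\dot x_t=\dot b-\dot Ax_t,\qquad\dot z_t+A_t^*\dot y_t=\dot c-\dot A^*y_t,
\]
and $x_t,y_t$ are uniformly bounded. Lemma~\ref{lem:key} gives $\|\dot x_t\|\le C\|(\dot b,\dot A,\dot c)\|$, with $C$ independent of the segment. Since $x_t$ is continuous, the mean value inequality proves the Lipschitz estimate.

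\medskip
{\em Necessity.} Let $\cS$ be Lipschitz stable with constant $\kappa>0$. Proposition~\ref{prop:single} gives (ND). Choose an open neighborhood $U$ of $x_0$ and a neighborhood $\Omega_0$ of $\omega_0$ in $\Omega$ so small that both the Lipschitz estimate and Proposition~\ref{prop:single} apply at $(Ax,\omega)$ for all $x\in U$ and $\omega\in\Omega_0$. Then $\|x-x'\|\le\kappa\|A(x-x')\|$ for $x,x'\in\Sigma(\omega)\cap U$. Consequently,
\begin{equation}\label{eq:tan}
\|d\|\le\kappa\|Ad\|\qquad\mbox{for }\omega\in\Omega_0,\quad x\in\Sigma(\omega)\cap U,\quad d\in T_{\Sigma(\omega)}(x).
\end{equation}

Let $\gamma$ be a staircase and $\bar e$ a base frame, both of order $k$. Fix $\omega\in\Omega_0$ and a frame $e$ that is $k$-certified for $\omega$ and so close to $\bar e$ that $\hat x:=\Pi_{p_r(e)}x_0\in U$. We claim that
\begin{equation}\label{eq:claim}
\mbox{for each }u\in\VV_\gamma(e)\mbox{ there is }d\in\VV_\gamma(e)\mbox{ with }Ad=Au\mbox{ and }\|d\|\le\kappa\|Au\|.
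\end{equation}
The claim says that the positive singular values of $AP_\gamma(e)$ are at least $1/\kappa$. By (F1), it implies (CR).

Choose $z\in D(\omega)$ orthogonal to $p_k(e)$. Then $(\hat x,z)$ is a solution pair for $(A\hat x,\omega)$, so $z$ is nondegenerate. By (J3), we may change $e_1,\dots,e_r$ and $e_{k+1},\dots,e_n$ so that $\hat x$ and $z$ are diagonal. This does not change $\VV_\gamma(e)$. After listing any further zero eigenvalues of $z$ first, enlarging $k$ and padding $\gamma$ with zeros, we may assume that $z$ has positive coefficients on $e_{k+1},\dots,e_n$.

Let $s:=\max(\{\ell\}\cup\{i>\ell\,|\,\gamma_i\ge i\})$, so that $\ell\le s\le k$. Fix $\eta>0$ with $\hat x+\eta p_\ell(e)\in U$. For small $\ve>0$, define
\[
x_\ve:=\hat x+\eta p_\ell(e)+\sum_{\ell<i\le s}\ve^{k+1-\gamma_i}e_i=:\sum_{i\le s}\lambda_ie_i,\qquad
z_\ve:=z+\sum_{s<j\le k}\ve^{k+1-j}e_j=:\sum_{j>s}\sigma_je_j.
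\]
All these coefficients are positive. Put $T:=\VV(\one-p_s(e))^\perp$. The space $\VV_\gamma(e)$ is obtained from $T$ by deleting the summands $\VV_{ij}(e)$ with $\ell<i\le s$ and $j>\gamma_i$; for these, $j>s$ because $\gamma_i\ge\gamma_s\ge s$. For $i\le s<j$, our choice of exponents gives
\begin{equation}\label{eq:weights}
\sigma_j/\lambda_i\to\infty\ \mbox{ on the deleted summands},\qquad\sigma_j/\lambda_i=O(1)\ \mbox{ on the others}
\end{equation}
as $\ve\downarrow0$.

By Lemma~\ref{lem:restore}(i), there are operators $H_\ve\to I$ as in (J5) with $H_\ve z_\ve\in D(\omega)$. Put $A_\ve:=AH_\ve^{-1}$ and $\omega_\ve:=(A_\ve,H_\ve^{-1}c)$; this pair need not lie in $\Omega$. Then
\[
z_\ve\in H_\ve^{-1}D(\omega)=D(\omega_\ve),\qquad\Sigma(\omega_\ve)=H_\ve\Sigma(\omega),
\]
and $z_\ve$ is nondegenerate for $\omega_\ve$ when $\ve$ is small. Given $u\in\VV_\gamma(e)$, let $d_\ve$ minimize the nonnegative quadratic form
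\[
q_\ve(d):=\sum_{i\le s<j}\frac{\sigma_j}{\lambda_i}\|d_{ij}\|^2\quad\mbox{subject to}\quad d\in T,\quad A_\ve d=A_\ve u.
\]
The optimality condition provides $\zeta\in\Img A_\ve^*$ whose projection onto $T$ is $-\frac12\nabla q_\ve(d_\ve)$. Thus $(d_\ve,\zeta)$ satisfies \eqref{eq:blocks}, that is, $z_\ve\circ d_\ve+x_\ve\circ\zeta=0$.

By Lemma~\ref{lem:tangent}, $d_\ve$ is tangent to $\Sigma(\omega_\ve)$ at $x_\ve$. Hence $H_\ve^{-1}d_\ve$ is tangent to $\Sigma(\omega)$ at $H_\ve^{-1}x_\ve\in U$, and \eqref{eq:tan} gives $\|H_\ve^{-1}d_\ve\|\le\kappa\|A_\ve u\|$. So $d_\ve$ has a cluster point $d\in T$ with $Ad=Au$ and $\|d\|\le\kappa\|Au\|$. Finally, \eqref{eq:weights} gives $q_\ve(d_\ve)\le q_\ve(u)=O(1)$, which forces $d$ to vanish on the deleted summands. Thus $d\in\VV_\gamma(e)$, and \eqref{eq:claim} is proved.
\end{proof}

When the objective also varies, (CR) no longer refers to the dual feasible sets of nearby problems.

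\begin{Corollary}[Criteria at the reference data]\label{cor:point}
Let $x_0\in\cS(b_0,\omega_0)$ and let \eqref{as:slater} hold. Below, $(\gamma,\bar e)$ ranges over all staircases and base frames of equal order.
\begin{itemize}
\item[{\bf(i)}] $\cS$ is Lipschitz stable with respect to $(b,A,c)$ if and only if {\rm(ND)} holds and $A_0$ has full rank on every $\VV_\gamma(\bar e)$.
\item[{\bf(ii)}] For $\VV=\Sy^n$, $\cS$ is Lipschitz stable with respect to $(b,c)$ if and only if {\rm(ND)} holds and every $\dim A_0\VV_\gamma(\bar e)$ equals the maximum of $\dim A_0\VV_\gamma(e)$ over all frames $e$.
\end{itemize}
\end{Corollary}

\begin{proof}
Let $\bar z=c_0-A_0^*\bar y\in\K$ be orthogonal to $p_k(\bar e)$. Any frame $e$ is $k$-certified for $(A,c)$ with $c:=A^*\bar y+\Pi_{\one-p_k(e)}\bar z$, and $c\to c_0$ as $(A,e)\to(A_0,\bar e)$.

In case (i), (CR) therefore means that $\dim A\VV_\gamma(e)$ is constant for all $(A,e)$ near $(A_0,\bar e)$. This is equivalent to full rank.

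In case (ii), (CR) means that $\dim A_0\VV_\gamma(e)$ is constant for all frames near $\bar e$. Maximality implies this, because rank is lower semicontinuous. Conversely, the minors of $A_0P_\gamma(Q\bar eQ^T)$ are analytic functions of $Q$ on the connected group $SO(n)$, which acts transitively on frames. A minor that vanishes near $Q=I$ vanishes everywhere, so local constancy implies maximality.
\end{proof}

\begin{Remark}
Every $\VV_\gamma(\bar e)$ contains $\VV(\one-\bar p)^\perp$, and primal nondegeneracy means that $A_0$ maps this smallest space onto $\YY$. So the conditions of \cite{CS08,KTX11} are the case of Corollary~\ref{cor:point}(i) in which all restrictions are surjective. For linear programs, (ND) makes all restrictions injective, so local uniqueness alone suffices.

Conditions (ND) and (CR) involve $x_0$ only through $\bar p$. Lipschitz stability therefore depends on the face of $\K$ generated by $x_0$, and not on the positive eigenvalues of $x_0$.
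\end{Remark}

For the {\em rectangular} staircases $(\ell;k,\dots,k)$ we have $\VV_\gamma(e)=\VV(\one-p_\ell(e))^\perp+\VV(p_k(e))$. This is the tangent space to a fixed-rank manifold plus the span of a face. One might hope that these familiar spaces suffice in (CR). They do not.

\begin{Example}[Nonrectangular staircases are needed]\label{ex:sdp}
Index $X\in\Sy^5$ by $0,\dots,4$, and let $X'\in\Sy^4$ be its trailing block. Define $B:\R^2\to\Sy^4$ and $A_0:\Sy^5\to\R^7$ by
\[
B(y):=\begin{pmatrix}y_1&2y_2\\2y_2&-y_1\end{pmatrix}\oplus\begin{pmatrix}2y_1&y_2\\y_2&-2y_1\end{pmatrix},\qquad
A_0X:=(X_{00},\,X_{01}+X_{13},\,X_{02},\,X_{03},\,X_{04},\,B^*X').
\]
Let $\la c_0,X\ra=\tr X'$, $x_0={\rm diag}(1,0,0,0,0)$, $b_0=A_0x_0$ and $\Omega=\{\omega_0\}$. The identity matrix is a Slater point, and
\[
\Lambda(x_0)=\{0\oplus(I-B(y))\,|\,y_1^2+4y_2^2\le1,\ 4y_1^2+y_2^2\le1\}.
\]
For any subspace $H\subset\Sy^4$, the rank of $A_0$ on $\{X\,|\,X'\in H\}$ is $5+\dim B^*H$.

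Let $N:=\Ker(I-B(y))$. Every unit vector $g\in N$ satisfies $\la y,B^*(gg^T)\ra=1$. We have $\dim N\le1$ except at the four corners $y_1^2=y_2^2=1/5$. At a corner, $N=\spn\{f,f'\}$, where $f$ and $f'$ have supports exactly $\{1,2\}$ and $\{3,4\}$. The vectors $B^*(ff^T)$ and $B^*(f'f'^T)$ are normals to the two ellipses and are linearly independent. So, among matrices with range in $N$, the kernel of $B^*$ is spanned by $W:=ff'^T+f'f^T$.

To check (ND), let $X\in\Ker A_0$ have range in $\R\oplus N$. Its first row is $(0,-X_{13},0,0,0)$. Away from the corners, $X'=0$. At a corner, $X'$ is a multiple of $W$, and $X_{13}=0$ because $N$ contains no coordinate vector. As $W_{13}\ne0$, again $X'=0$. Hence $X=0$.

The operator $A_0$ has full rank for all rectangular staircases in base frames. It is injective for $\ell=1$ and $k\le2$, and surjective for $\ell=1$ and $k=3$. It is surjective for $\ell\ge2$ because $B(y)$ is invertible for every $y\ne0$.

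Now take a corner and $\gamma=(1;3,0)$. Then $H=\{gh^T+hg^T\,|\,h\in N\}$, where $g$ is an arbitrary unit vector of $N$. This plane contains $W$ only if $g$ is parallel to $f$ or $f'$. The rank is $6$ at those $g$ and $7$ at all others, so (CR) fails. Thus $\cS$ is single-valued near $b_0$ but is not Lipschitz stable.
\end{Example}

\section{Lipschitz stability of regularized linear inverse problems}\label{sec:inv}

Let $\XX$ be the space of block-diagonal matrices $x=x_1\oplus\dots\oplus x_N$ with blocks of fixed, possibly rectangular, sizes, and let
\begin{equation}\label{eq:R}
R(x):=\|x\|_*=\sum_{g=1}^N\|x_g\|_*.
\end{equation}
A single block gives the nuclear norm, column blocks give the $\ell_1/\ell_2$ norm, and scalar blocks give the $\ell_1$ norm. Let $x_0\in S(b_0)$ have rank $r$ and compact singular value decomposition $U_0\Sigma_0V_0^T$. Its dual certificates form the set $\Delta(x_0):=\partial R(x_0)\cap\Img\Phi^*$.

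By a {\em $k$-tuple} we mean a list $a=(\alpha_i\beta_i^T)_{i\le k}$ of matrices in $\XX$, where $(\alpha_i)$ and $(\beta_i)$ are orthonormal families. It is {\em certified} for $\Phi$ if
\[
\alpha_1\beta_1^T+\dots+\alpha_k\beta_k^T\in\partial R^*(\Img\Phi^*).
\]
Equivalently, some $v\in\Img\Phi^*$ of spectral norm at most one satisfies $v\beta_i=\alpha_i$ for all $i\le k$. A certified tuple is a {\em base tuple} if its first $r$ members sum to $U_0V_0^T$. For a staircase $\gamma$ of order $k$, let $T_\gamma(a)$ be the span of those matrices
\[
\alpha_i\beta^T,\quad \alpha\beta_i^T\quad(i\le\ell,\ \alpha,\beta\mbox{ arbitrary}),\qquad\alpha_i\beta_j^T+\alpha_j\beta_i^T\quad(\ell<i\le j\le\gamma_i)
\]
that belong to $\XX$.

\begin{Theorem}[Stability with respect to the observation]\label{thm:nuc}
Let $\Phi$ be surjective, let $R$ be given by \eqref{eq:R}, and let $x_0\in S(b_0)$. Then $S$ is single-valued near $b_0$ if and only if
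\begin{equation}\label{con:inj}
\Ker\Phi\cap\spn\partial R^*(v)=\{0\}\qquad\mbox{for all }v\in\Delta(x_0).
\end{equation}
Moreover, the following are equivalent:
\begin{itemize}
\item[{\bf(i)}] $S$ is Lipschitz stable at $b_0$.
\item[{\bf(ii)}] For all small $\mu>0$, the mappings $S_\mu$ in \eqref{p:T} are single-valued and Lipschitz on a common neighborhood of $b_0$, with a common constant.
\item[{\bf(iii)}] Condition \eqref{con:inj} holds and, for every staircase $\gamma$ of any order $k$ and every base $k$-tuple $\bar a$, the number $\dim\Phi T_\gamma(a)$ is constant over certified $k$-tuples $a$ near $\bar a$.
\end{itemize}
\end{Theorem}

\begin{proof}
We use the standard semidefinite lift. Let $\VV$ consist of the symmetric matrices $M=\left(\begin{smallmatrix}P&x\\x^T&Q\end{smallmatrix}\right)$ with $x\in\XX$ and $P,Q$ block-diagonal of the matching sizes. This is a product of algebras of symmetric matrices. Put $\pi M:=x$, $A_0:=\Phi\pi$ and $c_0:=\frac12I$. Then \eqref{as:slater} holds, and $D(\omega_0)$ consists of the matrices
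\[
z(v):=\frac12\begin{pmatrix}I&-v\\-v^T&I\end{pmatrix}
\]
with $v\in\Img\Phi^*$ of spectral norm at most one.

Let $v\in\XX$ have spectral norm at most one. The kernel of $z(v)$ is $\{(\alpha,\beta)\,|\,v\beta=\alpha,\ v^T\alpha=\beta\}$. Its orthonormal families therefore have the form $(\alpha_i,\beta_i)/\sqrt2$ with $(\alpha_i)$ and $(\beta_i)$ orthonormal. It follows that $\pi$ is injective on $\spn(\K\cap z(v)^\perp)$ and maps $\K\cap z(v)^\perp$ onto $\partial R^*(v)$.

If $M\in\K$, $x=\pi M$ and $v\in\partial R(x)$, then $\la c_0,M\ra-R(x)=\la z(v),M\ra\ge0$. By the injectivity just noted, equality holds for exactly one such $M$, namely
\[
M(x):=2\,{\rm proj}_\K\begin{pmatrix}0&x\\x^T&0\end{pmatrix}.
\]
Hence $\cS(b,\omega_0)=M(S(b))$. Both $M(\cdot)$ and $\pi$ are Lipschitz, so $S$ is locally single-valued, or Lipschitz stable, exactly when $\cS(\cdot,\omega_0)$ is. Also $\Lambda(M(x_0))=z(\Delta(x_0))$, so (ND) is \eqref{con:inj}.

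A frame $e$ is $k$-certified exactly when $e_i=\frac12M(\alpha_i\beta_i^T)$, $i\le k$, for a certified tuple $a$. In that case $\pi\VV_\gamma(e)=T_\gamma(a)$, and base frames correspond to base tuples. Convergent frames give convergent tuples. Conversely, convergent tuples can be completed to frames that converge along a subsequence. So (CR) is the rank condition in (iii). Proposition~\ref{prop:single} and Theorem~\ref{thm:main} now give the first assertion and [(i)$\Leftrightarrow$(iii)].

It remains to treat (ii). The optimal value $\varphi(b)$ of $P(b)$ is a norm on $\YY$, and $S_\mu=S\circ{\rm prox}_{\mu\varphi}$. The proximal mapping is nonexpansive and moves points by $O(\mu)$, which proves [(i)$\Rightarrow$(ii)]. Conversely, $S(b)=S_\mu(b+\mu y)$ for every $y\in\partial\varphi(b)$, and these $y$ are uniformly bounded. Letting $\mu\downarrow0$ proves [(ii)$\Rightarrow$(i)].
\end{proof}

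If the operator is perturbed as well, only the certificates of $x_0$ itself enter the criterion.

\begin{Theorem}[Stability with respect to the observation and the operator]\label{thm:Phi}
Under the assumptions of Theorem~\ref{thm:nuc}, the solution mapping of \eqref{p:P} is Lipschitz stable with respect to $(b,\Phi)$ if and only if \eqref{con:inj} holds and $\Phi$ has full rank on $T_\gamma(\bar a)$ for every base tuple $\bar a$ and every staircase $\gamma$ of the same order. For all surjective $\Phi$ outside a Lebesgue null set that does not depend on $x_0$, the same condition characterizes Lipschitz stability with respect to $b$ alone.
\end{Theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to the lift, with $\Omega$ the set of all pairs $(\Phi'\pi,c_0)$. Condition (CR) asks that $\dim\Phi'T_\gamma(a)$ be constant for $(\Phi',a)$ near $(\Phi,\bar a)$ with $a$ certified for $\Phi'$. This rank is lower semicontinuous, and $\dim T_\gamma(a)$ depends only on which blocks contain the members of $a$. Hence full rank implies (CR).

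For the converse, let $a$ be any tuple certified by $v=\Phi^*y$, and suppose that $\Phi$ does not have full rank on $T:=T_\gamma(a)$. Choose $0\ne w\in T\cap\Ker\Phi$ and $h\notin\Phi T$. Since $T\ne\{0\}$, it contains $\alpha_1\beta_1^T$, and $\la y,\Phi(\alpha_1\beta_1^T)\ra=1$. After subtracting a multiple of $\Phi(\alpha_1\beta_1^T)$ from $h$, we may assume $h\perp y$. For $\ve\ne0$, the operator $\Phi':=\Phi+\ve\la w,\cdot\ra h$ satisfies
\[
\Phi'^*y=v,\qquad\Phi'T=\Phi T+\R h.
\]
So $a$ remains certified while the rank increases. If $a$ is a base tuple, this contradicts (CR).

For the last assertion, fix $k$ and $\gamma$, allowing any $\ell\ge0$. Let $\mathcal M$ be the semialgebraic set of pairs $(\Phi,a)$ with $a$ certified for $\Phi$, and let $\mathcal G\subset\mathcal M$ be the semialgebraic subset on which the rank is full. Repeating the perturbation above shows that $\mathcal G$ is dense in $\mathcal M$. By Hardt's triviality theorem \cite[Theorem~9.3.2]{BCR98}, the space of operators has a finite semialgebraic partition such that, over each piece, the pair $(\mathcal M,\mathcal G)$ is fiberwise homeomorphic to a product. If $\Phi$ is interior to a piece, the fiber of $\mathcal G$ over $\Phi$ is therefore dense in that of $\mathcal M$. For such $\Phi$, a rank that is locally constant over certified tuples must be full. The remaining operators form a null set, and there are only finitely many pairs $(k,\gamma)$.
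\end{proof}

For the $\ell_1/\ell_2$ norm, staircases reduce to pairs of index sets. Write $\Phi x=\sum_g\Phi_gx_g$ and let $I_0$ be the set of nonzero groups of $x_0$. Put
\[
\Delta:=\{v\in\Img\Phi^*\,|\,\|v_g\|\le1\mbox{ for all }g\},\qquad J(v):=\{g\,|\,\|v_g\|=1\}.
\]

\begin{Corollary}[The case $R=\|\cdot\|_{1,2}$]\label{cor:group}
Let $\Phi$ be surjective, let $R$ be the $\ell_1/\ell_2$ norm with disjoint groups, and let $x_0\in S(b_0)$. Then $S$ is Lipschitz stable at $b_0$ if and only if, for every $\bar v\in\Delta(x_0)$:
\begin{itemize}
\item[{\bf(a)}] the vectors $\Phi_g\bar v_g$, $g\in J(\bar v)$, are linearly independent;
\item[{\bf(b)}] whenever $I_0\subset I\subset J\subset J(\bar v)$, the matrix $\big[(\Phi_g)_{g\in I},\ (\Phi_gv_g)_{g\in J\setminus I}\big]$ has constant rank over all $v\in\Delta$ near $\bar v$ with $J\subset J(v)$.
\end{itemize}
\end{Corollary}

\begin{proof}
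Here $\spn\partial R^*(\bar v)=\bigoplus_{g\in J(\bar v)}\R\bar v_g$, so (a) is \eqref{con:inj}. A certified tuple is a list of unit blocks $v_g$, from distinct groups, of some $v\in\Delta$. Given a staircase, let $I$ consist of the first $\ell$ groups in the list. Let $J$ consist of $I$ and the groups in positions $i>\ell$ with $\gamma_i\ge i$. Then $\Phi T_\gamma(a)$ is the range of the matrix in (b), and every pair $I\subset J$ in (b) arises in this way with $k=|J|$. If certified tuples converge to a base tuple, their certificates cluster in $\Delta(x_0)$ because $\Delta$ is compact. Hence (b) is equivalent to the rank condition in Theorem~\ref{thm:nuc}(iii).
\end{proof}

\begin{Example}[The example of \cite{NPV25,NPVV26}]
Consider two groups of size two, with
\[
\Phi=\begin{pmatrix}1&0&0&-1\\0&1&0&1\\0&0&1&0\end{pmatrix},\qquad x_0=(0,1,0,0)^T.
\]
The only certificate is $\bar v=(0,1,0,1)^T$, and (a) holds. This accounts for local uniqueness. For $I=\{1\}$ and $J=\{1,2\}$, the determinant of the matrix in (b) is the third coordinate of $v$. For small $t\ge0$, the point
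\[
v(t)=\big(\sin t,\ \cos t,\ \sqrt{\sin2t},\ \cos t-\sin t\big)^T
\]
lies in $\Delta$, and both of its groups have unit norm. The determinant vanishes at $t=0$ but not for small $t>0$. Thus (b) fails, in agreement with the rate $2/3$ found in \cite{NPVV26}.
\end{Example}

\begin{Example}[Sharpness and local uniqueness do not suffice]
Consider three groups of size two, $x_0=(0,1,0,0,0,0)^T$, and a surjective $\Phi$ whose kernel is spanned by $w=(1,0,1,0,1,0)^T$. Since $R(x_0+tw)=\sqrt{1+t^2}+2|t|$, the minimum is sharp. So $S$ is isolated calm at $b_0$ by \cite[Corollary~3.6]{NPV25} and \cite{NPVV26}. Every certificate has first group $(0,1)$, so \eqref{con:inj} holds and $S$ is single-valued near $b_0$. Now take $I=\{1\}$, $J=\{1,2,3\}$ and the certificates $(0,1,\cos t,\sin t,-\cos t,\sin t)^T$. The rank in (b) is $3$ at $t=0$ and $4$ for small $t\ne0$. Hence $S$ is not Lipschitz stable.
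\end{Example}

\begin{Example}[Constant rank without full rank]
Let $R$ be the nuclear norm on $\R^{3\times3}$, let $\Phi$ extract the leading $2\times2$ submatrix, and let $x_0={\rm diag}(1,0,0)$. Then $S(b)=\{b\oplus0\}$, which is linear in $b$. For $k=\ell=1$, the space $T_\gamma(\bar a)$ has dimension $5$, and its image has dimension $3<4$. By Theorem~\ref{thm:Phi}, the solution is not Lipschitz stable with respect to $(b,\Phi)$. So the exceptional null set in that theorem cannot be removed.
\end{Example}

\begin{Remark}[Composite regularizers]
Let $h$ be a norm of the form \eqref{eq:R}, let $\Phi$ be surjective, and let $K$ be linear with $\Ker\Phi\cap\Ker K=\{0\}$. Consider minimizing $h(Kx+u)$ subject to $\Phi x=b$. Choose a surjective operator $\Psi$ with kernel $K(\Ker\Phi)$. The substitution $\xi=Kx+u$ turns the problem into minimizing $h(\xi)$ subject to $\Psi\xi=\Psi(K\Phi^\dagger b+u)$, and $x$ is a linear function of $(\xi,b,u)$. Theorem~\ref{thm:nuc}, applied to $\Psi$, therefore characterizes Lipschitz stability with respect to $(b,u)$. This covers isotropic total variation. If $u=0$ is fixed, the criterion remains sufficient, and it is also necessary when $K$ is surjective. We do not claim necessity for other $K$.
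\end{Remark}

\section{Conclusion}

For linear symmetric cone programs with a surjective operator, a Slater point and a freely varying right-hand side, Lipschitz stability of the primal solution splits into two conditions. Nondegeneracy of all dual solutions is equivalent to local uniqueness. Constant rank on staircase subspaces is exactly what must be added to obtain Lipschitz continuity. For nuclear norm and $\ell_1/\ell_2$ minimization, this explains the gap exhibited in \cite{NPVV26}. We leave open the Aubin property when nearby solutions are not unique, and an exact criterion for total variation when only the observation varies.

\end{document}
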